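\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\paradot}[1]{\par\medskip\noindent{\bfseries\boldmath #1.}}
\newcommand{\qed}{\hspace*{\fill}$\Box$\par\medskip}
\newcommand{\e}{\mathrm{e}}
\newcommand{\half}{\tfrac12}

\begin{document}

\title{\bf A Short Proof of the Adaptive Loss Bounds\\ for Following the Perturbed Leader}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hutter and Poland (2005) bounded the regret of ``Follow the Perturbed Leader'' (FPL) with a self-confident learning rate, for countably many experts with arbitrary weights. We prove their theorem, for the same algorithm and with smaller constants, from two observations. In each round the lowest perturbed score rises at least by the leader's loss, capped at its lead over the runner-up. For exponential perturbations the cap costs little. No infeasible predictor and no smoothness calculation is needed, and the changing learning rate produces no extra term. Their other upper bounds on the expected loss follow as well. The same two observations show that following the perturbed leader on the \emph{square roots} of the cumulative losses gives regret of order $\sqrt{\mbox{complexity}\times\mbox{loss}}+\mbox{complexity}$, without a hierarchy of experts.
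\end{abstract}

\tableofcontents

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{secInt}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In Prediction with Expert Advice a learner repeatedly picks an expert and is charged that expert's loss. Its regret against expert $i$ is its own expected total loss $\ell_{1:T}$ minus the expert's total loss $s_{1:T}^i$. A good bound on the regret grows only with $s_{1:T}^i$ and with a complexity $k^i$ assigned to the expert beforehand.

Weighted Majority \cite{LW94} and Hedge \cite{FS97} attain such bounds by exponential weighting. ``Follow the Perturbed Leader'' (FPL), due to Hannan \cite{Han57} and to Kalai and Vempala \cite{KV05}, adds noise to the past losses and takes the best expert. Both methods have a learning rate $\eta_t$ whose ideal value depends on the future. The self-confident tuning of Auer, Cesa-Bianchi and Gentile \cite{ACG02} substitutes the learner's loss so far.

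Hutter and Poland \cite{HP05} carried this tuning over to FPL and to countable classes with arbitrary weights. Their main bound \cite[Thm.7]{HP05} states that for all experts $i$
\begin{equation}\label{eqHP}
\ell_{1:T}-s_{1:T}^i\;\le\;
\begin{cases}
(k^i+1)\sqrt{2(s_{1:T}^i+1)}+2(k^i+1)^2 & \text{if } \eta_t=\sqrt{\frac{1}{2(\ell_{<t}+1)}},\\[1.5ex]
2\sqrt{2K(s_{1:T}^i+1)}+8K & \text{if } \eta_t=\sqrt{\frac{K}{2(\ell_{<t}+1)}},
\end{cases}
\end{equation}
where in the second case all complexities are at most $K$.

We know of two established ways to analyze FPL. The first compares it with an infeasible predictor that sees each loss one round early. This is the route of \cite{KV05,HP05}, and of the current expositions for a fixed rate \cite{Haz19,Har26}. For (\ref{eqHP}) it takes a tail estimate for a maximum of shifted exponentials, a ``be the leader'' induction on fictitious losses that encode the changes of $\eta_t$, an estimate that removes those losses again, and a comparison of the two predictors. The second way, due to Abernethy, Lee, Sinha and Tewari \cite{ALST14} and developed in \cite{ALT15,AJLMT19}, uses the expected perturbed minimum as a smooth potential. One differentiates it under the expectation, bounds its Hessian, and accounts separately for a changing rate.

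In this work we prove (\ref{eqHP}) by watching the lowest score for a single draw of the noise. The argument rests on two devices. We cap the leader's loss at its lead, which replaces both the infeasible predictor and the Hessian. We also add one common random number to all perturbations to make them nonnegative. FPL does not notice this shift, but afterwards a decrease of $\eta_t$ can only raise the scores and may be ignored. The use of memorylessness to show that the lead is usually large comes from \cite{KV05}. Further debts are recorded in Section~\ref{secConc}.

Section~\ref{secSetup} fixes the notation. Sections~\ref{secCap} and~\ref{secFPL} contain one short lemma each, and Section~\ref{secBounds} combines them. The proof of (\ref{eqHP}) is complete with Theorem~\ref{thSelf}. The rest of Section~\ref{secBounds} treats the other learning rates of \cite{HP05}. Section~\ref{secHier} derives their hierarchical bound and then obtains it without a hierarchy. Section~\ref{secConc} compares proofs and constants.

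%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Setup and Notation}\label{secSetup}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paradot{Setup}
We use the setting and notation of \cite{HP05}. There are $n\le\infty$ experts, with complexities $k^i\ge0$ such that $\sum_i\e^{-k^i}\le1$. With one expert the regret is zero, so let $n\ge2$. In round $t$ expert $i$ has loss $s_t^i\in[0,1]$. The loss sequence is arbitrary but fixed. We write $s_{1:t}=s_1+\dots+s_t$ and $s_{<t}=s_{1:t-1}$, and likewise for other sequences. Further, $s_{1:t}^{\min}=\min_i s_{1:t}^i$ and $x^+=\max\{x,0\}$.

\paradot{The FPL algorithm}
Draw independent $q^i$ with $P[q^i>x]=\e^{-x}$ for $x\ge0$. In round $t$, follow the \emph{leader} $I_t$, the expert with the lowest \emph{score}
\[
X_t^i\;:=\;s_{<t}^i+\frac{k^i-q^i}{\eta_t}.
\]
The expected loss is $\ell_t:=E[s_t^{I_t}]$. The rates satisfy $\eta_1\ge\eta_2\ge\dots>0$. They may depend on past losses and on the number $\ell_{<t}$, but not on $q$.

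\paradot{Lead and capped loss}
The \emph{lead} $G_t$ and the expected \emph{capped loss} $g_t$ are
\[
G_t\;:=\;\min_{i\ne I_t}X_t^i-X_t^{I_t}
\qquad\text{and}\qquad
g_t\;:=\;E\big[\min\{s_t^{I_t},G_t\}\big].
\]

\paradot{Notes}
For $n=\infty$ we have $\sum_iP[k^i-q^i\le a]\le\e^a$ for every $a$, so almost surely $k^i-q^i\to\infty$ by Borel--Cantelli. Hence minima of scores are attained. Ties have probability zero.

If $q$ is redrawn in every round, the law of $I_t$ given the past depends only on $s_1,\dots,s_{t-1}$. A bound for all fixed sequences then also holds against an adaptive adversary, with $\ell_t$ read as the conditional expected loss.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Capped Loss bounded by Best Expert}\label{secCap}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Each capped loss pushes the lowest score up, and the lowest score cannot pass the score of any fixed expert.

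\begin{lemma}[Capped loss bounded by any expert]\label{lemCap}
For all $i$ and $T$ we have $g_{1:T}\le s_{1:T}^i+k^i/\eta_T$.
\end{lemma}

\paradot{Proof}
Let $Z:=\sum_j(q^j-k^j)^+$, so that $E[Z]=\sum_j\e^{-k^j}\le1$. The claim does not involve $\eta_{T+1}$, so set it to $\eta_T$. The shifted scores
\[
W_t^j\;:=\;s_{<t}^j+\frac{k^j-q^j+Z}{\eta_t}
\]
have the same leader and lead as $X_t$. The numerators are nonnegative, hence $W_1^j\ge0$ and $W_{t+1}^j\ge W_t^j+s_t^j$. Let $m_t:=\min_jW_t^j$. After round $t$, expert $I_t$ stands at $m_t+s_t^{I_t}$ or higher, and every other expert at $m_t+G_t$ or higher. Therefore
\[
\sum_{t=1}^T\min\{s_t^{I_t},G_t\}
\;\le\;\sum_{t=1}^T(m_{t+1}-m_t)
\;\le\;W_{T+1}^i
\;=\;s_{1:T}^i+\frac{k^i-q^i+Z}{\eta_T}.
\]
Take expectations and use $E[Z]\le1=E[q^i]$.
\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{FPL bounded by Capped Loss}\label{secFPL}
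%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Whichever expert leads, its lead is stochastically at least an exponential variable with mean $1/\eta_t$.

\begin{lemma}[FPL bounded by capped loss]\label{lemLead}
For all $j$ and $x\ge0$ we have $P[G_t>x\mid I_t=j]\ge\e^{-\eta_tx}$. Consequently $g_t\ge(1-\half\eta_t)\ell_t$.
\end{lemma}

\paradot{Proof}
Fix all $q^i$ with $i\ne j$, and let $v\in\mathbb R$ be the value of $q^j$ at which $j$ would tie with the best of the others. Then $j$ leads by more than $x$ exactly when $q^j>v+\eta_tx$, and
\[
P[q^j>v+\eta_tx]\;=\;\min\{1,\e^{-v-\eta_tx}\}\;\ge\;\e^{-\eta_tx}P[q^j>v].
\]
Averaging over the other $q^i$ gives $P[I_t=j,\,G_t>x]\ge\e^{-\eta_tx}P[I_t=j]$. Since $\e^{-\eta_tx}\ge1-\eta_tx$ and $s_t^j\le1$,
\[
E\big[\min\{s_t^j,G_t\}\mid I_t=j\big]
\;=\;\int_0^{s_t^j}P[G_t>x\mid I_t=j]\,dx
\;\ge\;(1-\half\eta_t)s_t^j.
\]
Now average over $j$.
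\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{\boldmath Regret Bounds and Choices for $\eta_t$}\label{secBounds}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

It remains to chain the two lemmas and apply the usual self-confident summation \cite{ACG02,HP05}.

\begin{theorem}[FPL bound for general $\eta_t$]\label{thGen}
For all $i$ and $T$,
\begin{equation}\label{eqGen}
\ell_{1:T}\;\le\;s_{1:T}^i+\frac{k^i}{\eta_T}+\frac12\sum_{t=1}^T\eta_t\ell_t.
\end{equation}
If $\eta_t^2\,\ell_{1:t}\le c$ for all $t\le T$, then $\ell_{1:T}\le s_{1:T}^i+(k^i+c)/\eta_T$.
\end{theorem}

\paradot{Proof}
Lemmas~\ref{lemCap} and~\ref{lemLead} give (\ref{eqGen}). Under the extra hypothesis,
\begin{equation}\label{eqTel}
\half\eta_t\ell_t
=\half\eta_t\big(\sqrt{\ell_{1:t}}+\sqrt{\ell_{<t}}\big)\big(\sqrt{\ell_{1:t}}-\sqrt{\ell_{<t}}\big)
\le\sqrt c\,\big(\sqrt{\ell_{1:t}}-\sqrt{\ell_{<t}}\big),
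\end{equation}
and the right side sums to $\sqrt{c\,\ell_{1:T}}\le c/\eta_T$.
\qed

\begin{theorem}[FPL bound for self-confident $\eta_t$]\label{thSelf}
Let $c>0$ and $\eta_t=\sqrt{c/(\ell_{<t}+1)}$. Then for all $i$ and $T$,
\[
\ell_{1:T}\;\le\;s_{1:T}^i+b\sqrt{s_{1:T}^i+1}+b^2,
\qquad\text{where}\quad b:=(k^i+c)/\sqrt c.
\]
In particular the regret $\ell_{1:T}-s_{1:T}^i$ is at most
\[
\begin{array}{rll}
i) & (k^i+\half)\sqrt{2(s_{1:T}^i+1)}+2(k^i+\half)^2 & \text{for } c=\half,\\[1ex]
ii) & \tfrac32\sqrt{2K(s_{1:T}^i+1)}+\tfrac92K & \text{for } c=\half K \text{ and } k^i\le K,\\[1ex]
iii) & 2\sqrt{K(s_{1:T}^i+1)}+4K & \text{for } c=K \text{ and } k^i\le K.
\end{array}
\]
\end{theorem}

\paradot{Proof}
Put $x=\sqrt{\ell_{1:T}+1}$ and $a=\sqrt{s_{1:T}^i+1}$. Since $\ell_{1:t}\le\ell_{<t}+1$, Theorem~\ref{thGen} applies and gives $x^2-a^2\le bx$. Thus $x(x-b)\le a^2$, so $x\le a+b$. The regret $x^2-a^2$ is therefore at most $b(a+b)$.
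\qed

Parts $(i)$ and $(ii)$ use exactly the rates of (\ref{eqHP}) and improve each of its terms. This completes the proof of the main theorem of \cite{HP05}. We turn to their other choices of $\eta_t$. Below, $K$ is an upper bound on all complexities wherever it occurs.

\paradot{Static rates}
For constant $\eta$ and $L\ge\ell_{1:T}$, inequality (\ref{eqGen}) bounds the regret by $k^i/\eta+\half\eta L$. This is at most $(k^i+\half)\sqrt L$ for $\eta=1/\sqrt L$, at most $\frac32\sqrt{KL}$ for $\eta=\sqrt{K/L}$, and at most $\sqrt{2KL}$ for $\eta=\sqrt{2K/L}$. If instead $L\ge\max\{s_{1:T}^i,k^i\}$ and $\eta=\sqrt{k^i/L}$, then $(1-\half\eta)^{-1}\le1+\eta$, and (\ref{eqGen}) gives
\[
\ell_{1:T}\;\le\;(1+\eta)(s_{1:T}^i+k^i/\eta)\;\le\;s_{1:T}^i+2\sqrt{Lk^i}+k^i.
\]
These bounds imply \cite[Thm.5]{HP05}.

\paradot{Rates proportional to $1/\sqrt t$}
For $\eta_t=\sqrt{c/t}$, Theorem~\ref{thGen} applies because $\ell_{1:t}\le t$. The regret is at most $(k^i+1)\sqrt T$ for $c=1$, and at most $\frac32\sqrt{2KT}$ for $c=\half K$. This implies \cite[Thm.6]{HP05}.

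\paradot{Rates based on the best loss so far}
These rates have a long separate proof in \cite[Thm.8]{HP05}. We show instead that they are self-confident already, in case $(ii)$ up to an additive constant.

\begin{theorem}[FPL bound for $\eta_t$ tuned by the experts' losses]\label{thBest}
For all $i$ and $T$:
\begin{itemize}
\item[$i)$] If $1/\eta_t=\min_j\big\{k^j+\sqrt{(k^j)^2+2s_{<t}^j+2}\big\}$, then
\[
\ell_{1:T}\;\le\;s_{1:T}^i+(k^i+1)\sqrt{2s_{1:T}^i}+2(k^i+1)^2.
\]
\item[$ii)$] If $k^j\le K$ for all $j$ and $1/\eta_t=\sqrt{2\max\{1,s_{<t}^{\min}/K\}}$, then
\[
\ell_{1:T}\;\le\;s_{1:T}^i+2\sqrt{2Ks_{1:T}^i}+3K+1.
\]
\end{itemize}
\end{theorem}

\paradot{Proof}
Write $\lambda_t=1/\eta_t$. In both cases $\eta_t\le1/\sqrt2\le\frac34$, so (\ref{eqGen}) with horizon $t$ gives
\begin{equation}\label{eqCrude}
\ell_{1:t}\;\le\;\tfrac85\,(s_{1:t}^j+k^j\lambda_t)\qquad\text{for all } j,t.
\end{equation}

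$(i)$ The index $j$ that defines $\lambda_t$ satisfies $\lambda_t^2=2(s_{<t}^j+1+k^j\lambda_t)$, which is at least $\ell_{1:t}$ by (\ref{eqCrude}). Apply Theorem~\ref{thGen} with $c=1$, and use $\lambda_T\le\sqrt{2s_{1:T}^i}+2(k^i+1)$.

$(ii)$ If $s_{<T}^{\min}<K$, then $\lambda_T=\sqrt2$, and (\ref{eqCrude}) gives $\ell_{1:T}-s_{1:T}^{\min}\le\frac35(K+1)+\frac85\sqrt2K\le3K+1$.

Otherwise $K\lambda_T\le\sqrt{2Ks_{1:T}^i}$. Inserting $s_{1:t}^{\min}\le1+\half K\lambda_t^2$ and $8\lambda_t\le\lambda_t^2+16$ into (\ref{eqCrude}) yields $\ell_{1:t}\le K\lambda_t^2+d$ with $d:=\frac85(1+2K)$. Split $\ell_{1:t}=\min\{\ell_{1:t},d\}+(\ell_{1:t}-d)^+$. The increments of the first part contribute at most $\frac38d$ to $\half\sum_t\eta_t\ell_t$. Those of the second contribute at most $K\lambda_T$, by (\ref{eqTel}) with $(\ell_{1:t}-d)^+$ in place of $\ell_{1:t}$ and $c=K$. By (\ref{eqGen}) the regret is at most $2K\lambda_T+\frac35(1+2K)$.
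\qed

Hutter and Poland have $k^i+2$ in place of $k^i+1$ in $(i)$. In $(ii)$ they have $5K\ln s_{1:T}^i+3K+6$ in place of $3K+1$. Their logarithm, which has to be cut off for small $s_{1:T}^i$, is thus unnecessary.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{General Weights with and without a Hierarchy}\label{secHier}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

For unbounded complexities, the dynamic bounds above have $k^i$ outside the square root. Hutter and Poland bring it inside with two levels of FPL. For each nonempty class $\{i:\lceil k^i\rceil=K\}$, a copy FPL$^K$ runs on that class. A top-level FPL with independent noise chooses among the copies on the basis of their actual losses. It gives FPL$^K$ the complexity $\half+2\ln K$, which is admissible since $\e^{-1/2}\pi^2/6<1$. Let $\tilde\ell_{1:T}$ be its loss, in expectation over all the noise.

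\begin{corollary}[Hierarchical FPL bound]\label{corHier}
Fix $i$ and put $s=s_{1:T}^i$, $K=\lceil k^i\rceil$ and $\kappa=\frac32+2\ln K$.
\begin{itemize}
\item[$a)$] With rate $1/\sqrt t$ at the top and $\sqrt{K/(2t)}$ in class $K$,
\[
\tilde\ell_{1:T}\;\le\;s+\sqrt T\,\big(\tfrac32\sqrt{2K}+\kappa\big).
\]
\item[$b)$] With rate $(i)$ at the top and rate $(ii)$ in the classes, taken from Theorem~\ref{thSelf} or from Theorem~\ref{thBest},
\[
\tilde\ell_{1:T}\;\le\;s+\sqrt{2s}\,\big(2\sqrt K+\kappa\big)+7K+4\kappa\sqrt K+2\kappa^2.
\]
\end{itemize}
\end{corollary}

\paradot{Proof}
Given the noise of the copies, the top level faces a fixed loss sequence, so Section~\ref{secBounds} applies to it. For $(a)$, average over that noise and add the regrets of the two levels. For $(b)$, let $\ell^K$ be the expected total loss of FPL$^K$. Averaging and Jensen's inequality give $\tilde\ell_{1:T}\le\ell^K+\kappa\sqrt{2(\ell^K+1)}+2\kappa^2$. Since $K\ge1$, part $(ii)$ of either theorem gives $\ell^K\le s+2\sqrt{2Ks}+7K$, and hence $\sqrt{\ell^K+1}\le\sqrt s+\sqrt{8K}$. Substitute these two bounds.
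\qed

As $\kappa^2=O(K)$, this implies \cite[Thm.9]{HP05}. The proofs of Lemmas~\ref{lemCap} and~\ref{lemLead} also lead to a simpler algorithm with a guarantee of the same form as $(b)$. It has one level, and its learning rates never change.

\begin{theorem}[FPL bound for square-root scores]\label{thRoot}
Let $\eta^i:=\sqrt{2k^i+2}$, and in round $t$ follow the expert with the lowest score
\[
Y_t^i\;:=\;\sqrt{s_{<t}^i}+\eta^i-q^i/\eta^i.
\]
Then for all $i$ and $T$ the expected loss satisfies
\[
\sqrt{\ell_{1:T}}\;\le\;\sqrt{s_{1:T}^i}+\sqrt{2k^i+2}+1.
\]
\end{theorem}

\paradot{Proof}
We have $Y_t^i=\sqrt{s_{<t}^i}+\half\eta^i-(q^i-k^i-1)/\eta^i$. For $n=\infty$ this tends to infinity with $i$ almost surely, so the leader $I_t$ and the lead $G_t$ of these scores are defined. The shift $Z:=\sup_j(q^j-k^j-1)^+/\eta^j$ satisfies
\[
E[Z^2]\;\le\;\sum_j\frac{2\e^{-k^j-1}}{(\eta^j)^2}\;\le\;1.
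\]
Put $m_t:=\min_jY_t^j+Z$. On the event $I_t=j$, write $a=\sqrt{s_{<t}^j}$, $\delta=\sqrt{s_{1:t}^j}-a$ and $D=\min\{\delta,G_t\}$. Then $m_t\ge a+\half\eta^j$. The leader's score rises by $\delta$ and no score falls, so $m_{t+1}\ge m_t+D$. Hence
\[
m_{t+1}^2-m_t^2\;\ge\;D(2a+D)+\eta^jD.
\]
The threshold argument of Lemma~\ref{lemLead} involves only the scale of $q^j$, so it gives $P[G_t>x\mid I_t=j]\ge\e^{-\eta^jx}$. The term $D(2a+D)$ is nonnegative, and it equals $s_t^j$ if $G_t>\delta$. Thus
\[
E[m_{t+1}^2-m_t^2\mid I_t=j]
\;\ge\;s_t^j\e^{-\eta^j\delta}+\int_0^\delta\eta^j\e^{-\eta^jx}dx
\;=\;s_t^j\e^{-\eta^j\delta}+1-\e^{-\eta^j\delta}
\;\ge\;s_t^j.
\]
Averaging over $j$ and summing over $t$ gives $\ell_{1:T}\le E[m_{T+1}^2]$. Finally $0\le m_{T+1}\le\sqrt{s_{1:T}^i}+\eta^i+Z$, and the triangle inequality in $L^2$ yields the claim.
\qed

Squaring gives regret at most $2\sqrt{2s_{1:T}^ik^i}\,\big(1+O(1/\sqrt{k^i})\big)+O(k^i+1)$. The leading constant is that of \cite[Thm.9]{HP05}, and the factor $\ln k^i$ in their correction term is gone.

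%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion and Open Problems}\label{secConc}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paradot{Comparison to earlier proofs}
Lemmas~\ref{lemCap} and~\ref{lemLead} do the work of Lemma~1, Theorem~2, Corollary~3 and Theorem~4 of \cite{HP05}. Several of their ingredients are known. The tail bound in Lemma~\ref{lemLead} is the memorylessness argument of \cite{KV05}, also found in \cite{HP05,Haz19,Har26}. There it serves to compare FPL with the infeasible predictor. Devroye, Lugosi and Neu \cite{DLN13} use the size of the lead to count changes of leader. Telescoping the minimum underlies the ``be the leader'' lemma, and the expected minimum is the potential of \cite{ALST14}. Making the potential monotone in the learning rate has a counterpart for exponential weights \cite{KVy05,REGK14}.

What we add is the direct bound on the rise of the minimum by the capped loss, and the shift that makes this bound hold for each draw of the noise while the rate changes. We have not seen this argument, or Theorem~\ref{thRoot}, elsewhere.

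\paradot{Leading constants}
The comparison with an infeasible predictor writes off the whole loss of a round in which the leader is overtaken. The capped loss keeps the part incurred before that point, which explains the factor $\half$ in (\ref{eqGen}). The same factor arises from a second-order expansion in the hazard-rate analysis of bandits \cite{ALT15}.

Inequality (\ref{eqGen}) has the form of the standard small-loss inequality for Hedge. After retuning, FPL with exponential noise therefore has the Hedge constants shown in Table~\ref{tabConst}. The gap of $\sqrt2$ discussed in \cite[Sec.10]{HP05} can thus be closed without changing the noise. (With Gumbel noise, FPL is known to coincide with Hedge; see \cite{ALST14}.)

\begin{table}[ht]\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|}
\hline
$\eta$ & FPL in \cite{HP05} & here, same rate & here, retuned & Hedge \\ \hline
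static & $2$ & $3/2$ & $\sqrt2$ & $\sqrt2$ \cite{FS97} \\
dynamic & $2\sqrt2$ & $3/\sqrt2$ & $2$ & $2$ \cite{REGK14} \\ \hline
\end{tabular}
\caption{\label{tabConst}Coefficient of $\sqrt{\mbox{Loss}\times\ln n}$ in upper bounds on the regret, for uniform weights.}
\end{table}

\paradot{General weights}
One learning rate per expert is a known device for weighting algorithms \cite{BM07,GSE14}. Foster et al.\ \cite{FKMS17} give a perturbation method with expert-dependent scales and penalties for a known horizon. Prior-dependent small-loss bounds by other methods appear in \cite{LS15,KE15}.

Hutter and Poland conjectured that their hierarchy can be avoided, probably by using rates $\eta_t^i$. Theorem~\ref{thRoot} confirms this for a perturbed leader on square-root scores. It does not settle the question for the scores $s_{<t}^i+(k^i-q^i)/\eta_t^i$ themselves. We also leave open whether a rule as simple as that of Theorem~\ref{thRoot} attains leading constant $2$ instead of $2\sqrt2$.

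\end{document}
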